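# Understanding the Tolerance of Contrastive Learning to Sampling Bias: Sharp Thresholds for Independent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. observed that contrastive learning (CL) tolerates a biased negative sampler once the temperature $\tau$ is tuned. They explained this through distributionally robust optimization (DRO), which bounds the value of the loss. We determine when the learned representation itself survives the bias.

We study the population InfoNCE loss over unrestricted unit-norm encoders of sufficiently large dimension. The data consist of $n$ i.i.d. finite latent factors, each with a connected augmentation graph, and $\tau$ is of order $1/n$. The sampler shifts the negative marginal by KL divergence $\eta$, with a concentrated log-likelihood ratio, and returns false negatives with probability $p$. We prove three results for large $n$.

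1. Tolerance has a sharp phase transition. Either all minimizers are asymptotically optimal for the bias-corrected loss or none is. The sampler matters only through $\eta$ and $p$.
2. Under a margin condition, which holds when $n\tau$ is large enough, we compute the thresholds for $\eta$ and $p$. Below them, all minimizers converge up to rotation to one orthogonal sum of single-factor embeddings. Above either one, they stay away from it.
3. Under the same condition, for resampling augmentations and $p$ below its threshold, an explicit decrease of $\tau$ undoes any shift of order $n$. No temperature of order $1/n$ undoes false negatives above their threshold.

## 1 Introduction

Contrastive learning trains an encoder to score two views of one example above a pair formed with a negative sample [2, 3]. The negatives rarely have the intended distribution. Some share the semantics of the anchor [4], and the pool may overrepresent certain kinds of examples [6]. Corrections exist for both defects.

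Wu et al. [1] found that plain InfoNCE with a tuned temperature performs about as well as debiased losses. They wrote InfoNCE as a worst case over negative distributions, with $\tau$ as the multiplier of a KL constraint. This bounds the loss of a fixed encoder, but does not say where the minimizer moves when the sampler changes. Two questions remain: *1) For exactly which samplers does InfoNCE learn what it would have learned without bias? 2) When can tuning $\tau$ replace a correction?*

We answer them for the population loss on data with $n$ i.i.d. finite factors, at temperature $\tau=1/(bn)$, for shifts with a concentrated log-likelihood ratio. The encoder is any map into a sphere of large enough dimension. We assume neither a symmetry group nor that cosine similarity can represent the true density ratio.

Our first result applies to every factor with dependent views and a connected augmentation graph. To leading order, the optimization involves three competing adversaries: typical true negatives, false negatives, and negatives that do not resemble the data. Bias is tolerated exactly when the first can remain dominant at an unbiased optimum (Theorem 3.3).

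Under a margin condition we then identify the minimizer and both thresholds (Theorem 3.5). For example, take uniform bits whose views have correlation $\rho$, with $\tanh b<\min\{\rho,1-\rho\}$. The representation is asymptotically unchanged if and only if, up to $o(n)$,

$$
\eta\le n\log\cosh b\qquad\text{and}\qquad \log(1/p)\ge\eta+n\log(1+\rho\tanh b).
$$

The first inequality requires a low temperature and the second a high one.

Finally, we compare tuning with debiasing under the margin condition (Theorem 4.1). For resampling augmentations with rare enough false negatives, an excessive shift pushes the embedding into a cone, and an explicit lower temperature restores the unbiased logits. Excessive false negatives admit no such repair.

## 2 Related Work

**Contrastive Learning.** Minimizers have been characterized under perfect alignment and uniformity [7], under parametric latent models [8, 9], and in latent class models [11, 12], where convexity in the Gram matrix is a standard tool. Other analyses replace InfoNCE by a spectral [10] or Gaussian [13] surrogate.

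Trager et al. [15] derive additive embeddings from independence when a softmax model fits the data exactly. Korchinski et al. [16] derive them by factorizing pointwise mutual information. These are the closest precedents for the form of our minimizer. In our setting the norm constraint prevents an exact fit, and independence alone does not imply additivity (Proposition 3.6).

**Sampling Bias and DRO.** Our false negatives follow the mixture model of [4], also used in [5]. Correcting a marginal shift by logit offsets is standard [6]. The link between temperature and a KL radius is due to [1, 17], and Li et al. [14] prove consistency of contrastive scores for general negative distributions. We know of no earlier necessary and sufficient condition for the InfoNCE representation to be unaffected by such a sampler.

**Mutual Information and Optimal Transport.** We use the inverse optimal transport view of CL [18]. The optimality conditions resemble those for nuclear-norm regularized inverse transport [19]. Enforcing a second marginal by restriction to a typical set is an idea from mismatched decoding [20]. Our stability proof uses Krivine's sine transform [22].

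## 3 Contrastive Learning under Sampling Bias

We first reduce InfoNCE to a DRO problem with three adversaries. We then prove the phase transition and compute its location.

**Notation.** A *factor* is a finite set $\mathcal X_1$ with a symmetric pair distribution $P_1$, whose marginal $\mu_1$ has full support and entropy $H$. We identify a symmetric pair distribution with its conditional expectation operator on $L^2$.

We assume $P_1\succeq0$, which is automatic for two conditionally i.i.d. augmentations. Let $\rho$ be the largest eigenvalue of $P_1$ on mean-zero functions. We assume $0<\rho<1$: the views are dependent and the augmentation graph is connected. A *resampling factor* keeps its value with probability $\rho$ and is otherwise redrawn from $\mu_1$. Every binary factor is of this kind.

Let $\mathcal X=\mathcal X_1^n$, $\mu=\mu_1^{\otimes n}$ and $P=P_1^{\otimes n}$, with $n\ge2$. An encoder is any map $g:\mathcal X\to\mathbb S^{d-1}$, so the factors may be hidden behind any injective rendering. For fixed $b>0$, put

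$$
\beta=1/\tau=bn,\qquad G=\sqrt\beta\,g,\qquad K(x,y)=K_G(x,y)=G(x)\cdot G(y).
$$

Write $\|G\|^2=\mathbb E_\mu|G|^2$ and $G^\circ=G-\mathbb E_\mu G$. Let $\operatorname{dist}(G,G')=\min_U\|G-UG'\|$ over orthogonal $U$, padding with zeros when needed. Positive constants $c,C$ depend only on the factor and on $b$, unless indicated.

The loss is that of [1]:

$$
\mathcal L(g)=-\mathbb E_PK+\mathbb E_{x\sim\mu}\log\mathbb E_{y\sim Q_0(\cdot|x)}e^{K(x,y)}.\tag{1}
$$

We write $\mathcal L^{\rm ideal}$ when $Q_0(\cdot|x)=\mu$. Encoders $g_n$ are *near-minimizers* if $\mathcal L(g_n)\le\min\mathcal L+o(n)$.

**Definition 3.1 (Biased sampler).** Let

$$
Q_0(y|x)=(1-p)\nu(y)+pP(y|x),
$$

where $0\le p\le1/2$ and $\nu$ has full support. Put $\eta=D_{KL}(\mu\|\nu)$ and $\zeta=\log(1/p)$. Choose $\delta\ge0$ with $\mu\{\log(\mu/\nu)<\eta-\delta\}\le\delta/n$, and set

$$
\varepsilon=\sqrt{(\log n)/n}+\delta/n.
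$$

A sequence of samplers has *exponents* $(r,z)\in[0,\infty)\times[0,\infty]$ if $\eta/n\to r$, $\zeta/n\to z$ and $\delta/n\to0$.

For example, changing the frequencies of every factor gives $\nu=\nu_1^{\otimes n}$. Hoeffding's inequality then permits $\delta=O(\sqrt{n\log n})$. In general $\nu$ need not be a product.

### 3.1 Motivation

The DRO interpretation rests on the Gibbs formula

$$
\log\mathbb E_{Q_0}e^K=\max_Q\{\mathbb E_QK-D_{KL}(Q\|Q_0)\}.
$$

Substituting the ideal distribution gives a bound for every sampler at every temperature, so this step cannot locate a threshold. To compare minimizers, we use the *corrected loss*

$$
\Lambda(G)=\inf_{h:\mathcal X\to\mathbb R}\Big\{-\mathbb E_P[K(x,y)+h(y)]+\mathbb E_{x\sim\mu}\log\mathbb E_{y\sim\mu}e^{K(x,y)+h(y)}\Big\}.\tag{2}
$$

This is InfoNCE with false negatives removed and optimal logit offsets. Drawing its negatives from $\nu$ would change it only by the constant $-\eta$.

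### 3.2 Understanding Tolerance from DRO

**A. Three adversaries.** Let $\Pi$ be the set of couplings of $\mu$ with itself. For $W\in\{\mu\otimes\mu,P\}$, define

$$
S_W(K)=\max_{Q\in\Pi}\{\mathbb E_QK-D_{KL}(Q\|W)\}.
$$

Write $S=S_{\mu\otimes\mu}$ and let $Q_K$ be its maximizer. Appendix A.1 shows that $\Lambda(G)=S(K)-\mathbb E_PK$.

For any $G$ with $\|G\|^2=\beta$, not necessarily of constant length, set $F=\max\{F_1,F_2,F_3\}$, where

$$
F_1=S(K)-\mathbb E_PK-\eta,\qquad F_2=S_P(K)-\mathbb E_PK-\zeta,\qquad F_3=-\sqrt\beta\,|\mathbb E_\mu G|-\mathbb E_PK.
$$

These account for typical true negatives, false negatives and atypical negatives, respectively.

**Lemma 3.2.**

*(i) Every encoder satisfies $\mathcal L(g)\ge F(G)-\log2$.*

*(ii) Let $\|G\|^2=\beta$. Suppose $G^\circ$ is a concatenation of maps that depend on disjoint sets of at most $m$ factors and have squared length at most $B$. Then some unit-norm encoder $\hat g$, of dimension $\dim\operatorname{span}G^\circ(\mathcal X)+1$, satisfies $\mathcal L(\hat g)\le F(G)+C_{m,B}\,n\varepsilon$.*

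The proof is in Appendix A.2. The encoder $\hat g$ sends atypical inputs to one direction pointing away from the data. This does the work of the offsets in (2).

**B. A sharp phase transition.** Define the excess loss $\operatorname{Exc}(g)=\Lambda(G)-\min\mathcal L^{\rm ideal}$.

**Theorem 3.3 (Tolerance region).** *Fix a factor and $b>0$, and let $d/n\to\infty$. There is a set $\mathcal T_b$, depending only on the factor and $b$, such that the following holds for all samplers with exponents $(r,z)$ and all near-minimizers $g_n$.*

*(i) If $(r,z)\in\mathcal T_b$, then $\operatorname{Exc}(g_n)/n\to0$.*

*(ii) If $(r,z)\notin\mathcal T_b$, then $\liminf\operatorname{Exc}(g_n)/n>0$.*

*(iii) Membership in $\mathcal T_b$ is preserved by decreasing $r$ or increasing $z$, and*

$$
\{r\le(b-H)_+,\ z\ge r+\min(b,H)\}\subseteq\mathcal T_b\subseteq\{r<2b,\ z>r\}.
$$

*(iv) If $\min\{r,z\}\ge2b$, the encoder collapses: $|\mathbb E_\mu g_n|\to1$.*

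The proof is in Appendix A.3. Without false negatives, the largest tolerated radius lies between $1/\tau-nH$ and $2/\tau$, up to $o(n)$. Every shift exponent is therefore tolerated at a low enough temperature. In contrast, a constant false-negative rate has $z=0$ and is never tolerated in this scaling.

### 3.3 Understanding $\tau$ from DRO

**A. The unbiased solution.** Let $G_1$ minimize $\Lambda$ on one factor subject to $\|G_1\|^2=b$. This is a convex problem in the kernel $K_1$, of size independent of $n$. Put $Q_1=Q_{K_1}$ and

$$
\lambda=\frac{\mathbb E_{P_1}K_1-\mathbb E_{Q_1}K_1}{b}.
$$

Thus $\lambda$ is the similarity margin between positives and worst-case negatives.

**Definition 3.4.** The *margin condition* is $\lambda>\max\{0,2\rho-1\}$.

For every factor it holds for all sufficiently small $b$ (Appendix A.4). Define

$$
G^*(x)=(G_1(x_1),\dots,G_1(x_n)),\qquad g^*=G^*/\sqrt\beta,
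$$

$$
r_c=S(K_1),\qquad z_c=S_{P_1}(K_1)-S(K_1).
$$

**B. The exact thresholds.**

**Theorem 3.5 (The learned representation).** *Assume the margin condition and $d\ge n(|\mathcal X_1|-1)+1$. For a biased sampler, let*

$$
v=\max\Big\{0,\ \frac\eta n-r_c,\ z_c+\frac{\eta-\zeta}{n}\Big\}.
$$

*Every minimizer $g$ of the InfoNCE loss (1) satisfies*

$$
c\min\{v,1\}-C\varepsilon\ \le\ \operatorname{dist}(g,g^*)\ \le\ C(v+\varepsilon)^{1/4}.
$$

*In particular, $\mathcal T_b=\{(r,z):r\le r_c,\ z\ge r+z_c\}$.*

The proof is in Appendix A.5. Inside this region, InfoNCE asymptotically places the factors in mutually orthogonal subspaces, and the limit does not depend on the sampler. This holds even when $\nu$ and $\mu$ are asymptotically singular.

Since $G_1$ has mean zero, $r_c=D_{KL}(\mu_1\otimes\mu_1\|Q_1)>0$. The tolerated radius is therefore the *lautum information* [21] of the worst-case pair distribution. The radius that DRO associates with the same adversary is its mutual information, in which the two arguments are reversed.

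**C. The role of the margin.** The constant $2\rho-1$ cannot be lowered.

**Proposition 3.6.** *Take a resampling factor with $0<\lambda<2\rho-1$, the ideal sampler, and $d/n\to\infty$. For large $n$, near-minimizers have $L^2(\mu)$ distance at least $c$ from every additive map $x\mapsto\sum_iA_i(x_i)$.*

The proof is in Appendix A.6.

### 3.4 An Example

Take uniform $\pm1$ factors with $\tanh b<\rho$. Then $K_1(x,y)=bxy$ satisfies the optimality conditions (6), with $\lambda=\rho-\tanh b$. The margin condition reads $\tanh b<\min\{\rho,1-\rho\}$, and

$$
r_c=\log\cosh b,\qquad z_c=\log(1+\rho\tanh b).
$$

Both thresholds increase with $b$. Within this range, the temperatures that tolerate a given sampler therefore form an interval, possibly empty.

The cosine similarity of an ideal negative pair has variance $\mathbb V=1/n$. Hence $nr_c\sim\mathbb V/(2\tau^2)$ as $b\to0$. In this example, the approximation $\tau\approx\sqrt{\mathbb V/2\eta}$ used in [1] is the leading term of the true tolerance threshold.

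## 4 Relations between Temperature Tuning and Debiasing

Suppose the target is the unbiased solution $G^*$ at temperature $\tau=1/(bn)$. We train with a biased sampler at another temperature $\tilde\tau=1/(\tilde bn)$ and write $G_n=g_n/\sqrt{\tilde\tau}$.

**Theorem 4.1.** *Assume the margin condition at $b$, let $d\ge n(|\mathcal X_1|-1)+1$, and let the samplers have exponents $(r,z)$.*

*(i) Suppose the factor is a resampling factor and $z\ge r+z_c$. Set*

$$
a=\frac{(r-r_c)_+}{b+(r-r_c)_+},\qquad\tilde\tau=(1-a^2)\,\tau.
$$

*Then all near-minimizers at $\tilde\tau$ satisfy $\operatorname{dist}(G_n^\circ,G^*)=o(\sqrt n)$ and $|\mathbb E_\mu g_n|\to a$.*

*(ii) For any factor, suppose $z<r+z_c$. Then for every fixed $\tilde b>0$, all near-minimizers satisfy $\liminf\operatorname{dist}(G_n^\circ,G^*)/\sqrt n>0$.*

The proof is in Appendix A.7. In (i), the encoder spends a fraction $a^2$ of its squared norm on a common direction. The lower temperature compensates for that expenditure exactly, so the required temperature falls as the shift grows. Wu et al. report a trend in the same direction for false negatives. Part (ii) shows that, for recovery of the logits, the two kinds of bias behave differently.

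## 5 Conclusion and Limitations

For the population loss on i.i.d. finite factors, with $\tau$ of order $1/n$, tolerance to sampling bias has a sharp boundary. Under the margin condition, one small convex problem determines both this boundary and the representation learned inside it.

The results have four main limitations.

1. They assume infinitely many negatives, unrestricted encoders and global near-optimality.
2. They require independent factors and a concentrated log-likelihood ratio.
3. Without the margin condition, we describe $\mathcal T_b$ only variationally and do not identify the minimizer.
4. They concern losses and embeddings. Failure of tolerance need not harm a linear probe, since the change may be only an offset and a scale.

## A Appendix of Proofs

For an operator $A$, write $\langle G,AG\rangle=\mathbb E_\mu[G\cdot AG]$. When $\zeta=\infty$, omit $F_2$.

### A.1 Preliminaries

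Let $W\in\{\mu\otimes\mu,P\}$. As an operator, $W$ dominates the projection onto constants, so $W(x,x)\ge\mu(x)^2$. Hence

$$
u\mapsto\tfrac12\mathbb E_We^{K(x,y)-u(x)-u(y)}+\mathbb E_\mu u
$$

is strictly convex and coercive. Call its minimizer $u_W$ the *potential*. Stationarity says that $W_K=We^{K(x,y)-u_W(x)-u_W(y)}$ belongs to $\Pi$. For every $Q\in\Pi$,

$$
\mathbb E_QK-D_{KL}(Q\|W)=2\mathbb E_\mu u_W-D_{KL}(Q\|W_K).\tag{3}
$$

Thus $S_W(K)=2\mathbb E_\mu u_W$, with unique maximizer $W_K$. We record four consequences.

**(a)** $S_W$ is convex, and $S$ is differentiable with gradient $Q_K$. The coupling $Q_K$ has positive density. Also $Q_K\succeq0$, because the entrywise exponential of a positive semidefinite kernel is positive semidefinite.

**(b)** Under concatenation over disjoint sets of factors, $K$, $u_W$ and $S_W$ add, and $W_K$ is a product. The diagonal term in the marginal condition gives $u_W(x)\ge\frac12\log\mu(x)$. Substituting this back gives $|u_W|\le\max|G|^2+\frac12\log(1/\min\mu)$.

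**(c)** For $Q\in\Pi$ we have $\mathbb E_QK_G=|\mathbb EG|^2+\mathbb E_QK_{G^\circ}$. So each $F_j$ depends only on $K_{G^\circ}$ and $|\mathbb EG|$. If $\|G\|^2=\|G'\|^2=\beta$, Cauchy–Schwarz gives

$$
|F_j(G)-F_j(G')|\le4\sqrt\beta\operatorname{dist}(G,G').\tag{4}
$$

**(d)** Apply the Gibbs formula with $Q_K(\cdot|x)$. The expression in (2) is then at least $S(K)-\mathbb E_PK$, with equality at $h=-u_{\mu\otimes\mu}$. Thus $\Lambda=S-\mathbb E_PK$. Testing $S$ with the independent coupling gives

$$
\Lambda(G)=\Lambda(G^\circ)\ge-\langle G^\circ,PG^\circ\rangle.\tag{5}
$$

### A.2 Proof of Lemma 3.2

(i) For $Q\in\Pi$ we have $D_{KL}(Q\|\mu\otimes\nu)=D_{KL}(Q\|\mu\otimes\mu)+\eta$. The Gibbs formula therefore gives

$$
\mathbb E_x\log\mathbb E_\nu e^K\ge S(K)-\eta,\qquad\mathbb E_x\log\mathbb E_{P(\cdot|x)}e^K\ge S_P(K).
$$

Jensen's inequality also gives $\mathbb E_x\log\mathbb E_\nu e^K\ge\mathbb E_\mu G\cdot\mathbb E_\nu G\ge-\sqrt\beta|\mathbb E_\mu G|$. Now use $Q_0\ge\nu/2$ and $Q_0\ge pP(\cdot|x)$.

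(ii) Write $|\mathbb EG|=a\sqrt\beta$ and $\beta^\circ=(1-a^2)\beta$. By (c), we may assume $K=K_{G^\circ}+a^2\beta$.

Up to constants, each of $|G^\circ|^2$, $u_{\mu\otimes\mu}$ and $u_P$ is a sum of at most $n$ independent terms bounded by $C_{m,B}$, by (b). Let $T$ be the set on which all three are within $\Delta=C'_{m,B}\sqrt{n\log n}$ of their means and $\nu\le e^{-\eta+\delta}\mu$. For a suitable $C'_{m,B}$, Hoeffding's inequality gives $\mu(T^c)\le(\delta+3)/n$.

Define

$$
\hat G(x)=\Big(\sqrt{\tfrac{\beta^\circ}{\beta^\circ+\Delta}}\,G^\circ(x),\ \omega(x)\Big)\quad(x\in T),\qquad\hat G(x)=(0,-\sqrt\beta)\quad(x\notin T),
$$

where $\omega\ge0$ makes $|\hat G|^2=\beta$. Let $\hat g=\hat G/\sqrt\beta$ and $\hat K=K_{\hat G}$.

On $T$ we have $a^2\beta\le\omega^2\le a^2\beta+2\Delta$. Hence $|\hat K-K|\le3\Delta$ on $T\times T$, and $\hat K\le-a\beta$ on $T\times T^c$.

For $x\in T$, the marginal condition for $W_K$ gives $\sum_{y\in T}W(y|x)e^{K(x,y)}\le e^{S_W(K)+2\Delta}$. Therefore

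$$
\mathbb E_{Q_0(\cdot|x)}e^{\hat K}\le e^{5\Delta+\delta}\big(e^{S(K)-\eta}+e^{S_P(K)-\zeta}+e^{-a\beta}\big).
$$

For $x\notin T$, the logarithm of the left side is at most $\beta\le-a\beta+2\beta$. Finally, $\mathbb E_P\hat K\ge\mathbb E_PK-3\Delta-C_{m,B}\,n\mu(T^c)$. Combining these bounds proves (ii). ∎

### A.3 Proof of Theorem 3.3

We first show that an informative embedding can be improved whenever $F_1$ is not the largest term.

**Lemma A.1.** *Suppose $\|G\|^2=\beta$, $\Lambda(G)\le-c_0n$ and $F(G)\ge F_1(G)+vn$, where $c_0,v>0$. Then for some $s\in(0,1]$, the map $G_s=(\sqrt{1-s}\,G,\sqrt{s\beta})$ satisfies*

$$
F(G_s)\le F(G)-cn\min\{v,1\},
$$

*where $c$ may also depend on $c_0$.*

*Proof.* By (5), $\|G^\circ\|^2\ge\langle G^\circ,PG^\circ\rangle\ge c_0n$. Thus

$$
F_3(G)+2\beta\ge\beta-\langle G,PG\rangle\ge(1-\rho)c_0n.
$$

Let $R_t=(1-t)P_1+tI$, where $I$ is the identity coupling. Since $P_1$ has positive diagonal, $D_{KL}(R_t\|P_1)\le\chi^2(R_t\|P_1)\le Ct^2$. Comparing eigenvalues shows that $R_t^{\otimes n}\succeq(1+t(1-\rho))P$ on mean-zero functions. For a small fixed $t$, testing $S_P$ with $R_t^{\otimes n}$ gives

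$$
S_P(K)-\mathbb E_PK\ge t(1-\rho)c_0n-Ct^2n\ge cn.
$$

Each $F_j$ is convex in $K$; for $F_3$, use $|\mathbb EG|=(\mathbb E_{\mu\otimes\mu}K)^{1/2}$. At the constant kernel $\beta$, their values are $-\eta$, $-\zeta$ and $-2\beta$. Passing to $G_s$ therefore lowers $F_2$ and $F_3$ by at least $csn$. By (5), it raises $F_1$ by at most $s\beta$. Take $s=\min\{1,v/(2b)\}$. ∎

**Step 1: the optimal value.** On $m$ factors, with $\beta=bm$, $\eta=rm$ and $\zeta=zm$, let $mV_m(r,z)$ be the minimum of $F$ over $\|G\|^2=bm$ in any dimension. Put $V=\inf_mV_m$.

For samplers with exponents $(r,z)$, we have $F(G)\ge nV(r,z)-o(n)$ uniformly in $G$.

Conversely, fix $m$. Concatenate $\lfloor n/m\rfloor$ copies of a minimizer on $m$ factors, and add a constant coordinate to make the squared norm $bn$. By (b) and (c), the result has $F=nV_m(r,z)+o(n)$. If $z=\infty$, note that $F_2\le\beta-\zeta$ is eventually inactive. The dimension is $O_m(n)$, so Lemma 3.2(ii) applies for large $n$.

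Together with Lemma 3.2(i), this gives

$$
\min\mathcal L/n\to V(r,z),\qquad F(G_n)/n\to V(r,z)
$$

for all near-minimizers.

Let $V_0=V(0,\infty)$. Since $S\ge0$, the ideal sampler has $F=\Lambda$. Thus $\min\mathcal L^{\rm ideal}/n\to V_0$, and $\Lambda(G)\ge nV_0$ whenever $\|G\|^2=\beta$.

Moreover $V_0<0$. Indeed, if $h$ is a unit mean-zero eigenfunction for $\rho$, the kernel $th(x)h(y)+b-t$ has $\Lambda=-t\rho+o(t)$.

**Step 2: the dichotomy.** We always have $V(r,z)+r\ge V_0$. Define

$$
\mathcal T_b=\{(r,z):V(r,z)+r=V_0\}.
$$

On this set, $nV_0\le\Lambda(G_n)\le F(G_n)+\eta=nV_0+o(n)$. This proves (i).

Outside it, suppose $\Lambda(G_n)/n\to V_0$ along a subsequence. Then $(F-F_1)(G_n)/n$ has a positive limit. Lemma A.1 produces maps with $F\le n(V(r,z)-c')$ for some $c'>0$, contradicting Step 1. This proves (ii).

**Step 3: the bounds.** The quantity $F+\eta$ is nondecreasing in $\eta$ and nonincreasing in $\zeta$, which gives monotonicity.

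The independent and identity couplings give $S\ge n(b-H)_+$, while $S_P\le\beta$. On the left-hand set in (iii), it follows that $F=F_1$ in the definition of every $V_m$. This proves the first inclusion.

Since $F_2\ge-\zeta$ and $F_3\ge-2\beta$, membership in $\mathcal T_b$ implies $V_0-r\ge\max\{-z,-2b\}$. As $V_0<0$, this proves the second inclusion.

In (iv), the constant kernel shows that $V=-2b$. The bound $F_3(G_n)\ge-\beta(1+|\mathbb Eg_n|)$ then forces $|\mathbb Eg_n|\to1$. ∎

### A.4 Optimality and Stability of $G^*$

Let $M_1=\lambda I-P_1+Q_1$. Differentiating $\Lambda$ at $K_1$ toward $bh(x)h(y)$, with $\|h\|=1$, gives $\langle h,M_1h\rangle\ge0$. The definition of $\lambda$ gives $\langle G_1,M_1G_1\rangle=0$. Hence

$$
M_1\succeq0,\qquad M_1G_1=0.\tag{6}
$$

By convexity, these conditions are also sufficient for optimality. Since $M_11=\lambda$, the map $G_1$ has mean zero when $\lambda>0$. It then needs at most $|\mathcal X_1|-1$ dimensions.

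Let $P_\circ,Q_\circ$ be the restrictions of $P_1,Q_1$ to mean-zero functions. Positivity of the density gives $\|Q_\circ\|<1$. By (6), $\lambda\ge\rho-\|Q_\circ\|$, and $\|Q_\circ\|\to0$ as $b\to0$. So the margin condition holds for small $b$.

Set $K^*=K_{G^*}$, $Q^*=Q_1^{\otimes n}=Q_{K^*}$ and $M=\lambda I-P+Q^*$. Then $MG^*=0$. Define

$$
\mathcal E(G)=\Lambda(G)+\lambda\|G\|^2-\Lambda(G^*)-\lambda\|G^*\|^2.
$$

Applying (3) with $Q=Q^*$ to both $K$ and $K^*$ yields

$$
\mathcal E(G)=\langle G,MG\rangle+D_{KL}(Q^*\|Q_K).\tag{7}
$$

Decompose $L^2(\mu)=\bigoplus_{J\subseteq[n]}\mathcal H_J$, where functions in $\mathcal H_J$ depend only on the coordinates in $J$ and have mean zero in each of them. On $\mathcal H_J$ with $|J|=k$, the operator $M$ acts as $\lambda I-P_\circ^{\otimes k}+Q_\circ^{\otimes k}$.

**Lemma A.2.** *Under the margin condition, $M\succeq0$, and $M\succeq cI$ on every $\mathcal H_J$ with $|J|\ne1$.*

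*Proof.* On constants, $M=\lambda$. The case $k=1$ is (6).

Suppose $Q_\circ^{\otimes k}\succeq P_\circ^{\otimes k}-\lambda I$ for some $k\ge1$. Since $Q_\circ\succeq0$,

$$
P_\circ^{\otimes(k+1)}-Q_\circ^{\otimes(k+1)}\preceq P_\circ^{\otimes k}\otimes P_\circ-(P_\circ^{\otimes k}-\lambda I)\otimes Q_\circ.
$$

Diagonalize $P_\circ^{\otimes k}$. For an eigenvalue $t\in[0,\rho]$, the corresponding block on the right is $tP_\circ-(t-\lambda)Q_\circ$.

- If $t\ge\lambda$, the inequality $Q_\circ\succeq P_\circ-\lambda I$ bounds this block by $\lambda P_\circ+\lambda(t-\lambda)I\preceq\lambda(2\rho-\lambda)I$.
- If $t<\lambda$, the block is at most $\lambda\max\{\rho,\|Q_\circ\|\}I$.

Since $\max\{2\rho-\lambda,\rho,\|Q_\circ\|\}<1$, the induction continues with a gap independent of $k$. ∎

Lemma A.2 controls the non-additive part of an embedding. To control the angles between different factors, we perturb the adversary while keeping both marginals exact.

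Let $\phi:\mathcal X\to\mathbb R^D$, with $D=n(|\mathcal X_1|-1)$, list orthonormal bases of the spaces $\mathcal H_{\{i\}}$. We use the same basis in each of the $n$ blocks.

**Lemma A.3.** *There is $\kappa>0$, independent of $n$, such that for every $D\times D$ matrix $B$ with $\|B\|_{\rm op}\le1/4$, some $Q'\in\Pi$ satisfies:*

1. *$(\mathbb E_{Q'}-\mathbb E_{Q^*})\,\phi(x)\phi(y)^\top=\kappa B$.*
2. *$D_{KL}(Q'\|Q^*)\le\|B\|_F^2$.*
3. *$|(\mathbb E_{Q'}-\mathbb E_{Q^*})\,A(x)\cdot A'(y)|\le3\|B\|_{\rm op}\|A\|\|A'\|$ for all vector-valued $A,A'$.*

*Proof.* Write $Q_1=\theta\,\mu_1\otimes\mu_1+(1-\theta)R$, with $\theta\in(0,1)$ and $R$ a coupling of $\mu_1$ with itself.

Obtain $\tilde B$ from $B$ by multiplying its diagonal blocks by $\theta$. Then $\|\tilde B\|_{\rm op}\le2\|B\|_{\rm op}$. Let $\Sigma_{kl}=\sin\tilde B_{kl}$. The operator norm is submultiplicative for entrywise products, so

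$$
\|\Sigma\|_{\rm op}\le\sinh(2\|B\|_{\rm op})\le2.1\|B\|_{\rm op}<0.53,\qquad\|\Sigma\|_F\le\|B\|_F.
$$

Let $\xi,\xi'$ be jointly Gaussian standard vectors in $\mathbb R^D$ with cross-covariance $\Sigma$. Independently, put each index $i$ in a random set $J$ with probability $\theta$. For $i\notin J$, draw $(x_i,y_i)$ from $R$. For $i\in J$, draw $x_i$ from

$$
\mu_1(x_i)\Big(1+\kappa_0\sum_{k\in\text{block }i}\phi_k(x_i)\operatorname{sgn}\xi_k\Big),
$$

and draw $y_i$ in the same way using $\xi'$. Here $\kappa_0>0$ is small enough to make these weights nonnegative, and all draws are conditionally independent.

Let $Q'$ be the law of $(x,y)$. The signs within each Gaussian vector are independent and centered, so both marginals are $\mu$. With $\Sigma=0$, the same procedure produces $Q^*$.

For the first claim, use $\mathbb E[\operatorname{sgn}\xi_k\operatorname{sgn}\xi'_l]=\frac2\pi\arcsin\Sigma_{kl}=\frac2\pi\tilde B_{kl}$. The $(k,l)$ moment changes only when both blocks lie in $J$. This has probability $\theta^2$ for distinct blocks and $\theta$ for equal blocks. The claim follows with $\kappa=2\kappa_0^2\theta^2/\pi$.

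For the second, data processing gives

$$
D_{KL}(Q'\|Q^*)\le-\tfrac12\log\det(I-\Sigma^\top\Sigma)\le\|\Sigma\|_F^2.
$$

For the third, condition on $J$ and the pairs outside $J$. The difference of expectations becomes the covariance, summed over coordinates, of $\mathbb E[A(x)|\xi]$ and $\mathbb E[A'(y)|\xi']$. The Gaussian maximal correlation theorem [23] states that

$$
|\operatorname{Cov}(f(\xi),f'(\xi'))|\le\|\Sigma\|_{\rm op}\|f\|_2\|f'\|_2.
$$

Apply it, then use Jensen and Cauchy–Schwarz to remove the conditioning. ∎

**Lemma A.4 (Stability).** *Assume the margin condition and $\|G\|^2\le C_0n$. Then $\mathcal E(G)\ge0$ and*

$$
\operatorname{dist}(G,G^*)^2\le C\sqrt{n\,\mathcal E(G)},
$$

*where $C$ may also depend on $C_0$.*

*Proof.* Nonnegativity follows from (7) and Lemma A.2. The distance bound is trivial if $\mathcal E(G)\ge n$. Otherwise fix $E\in(\mathcal E(G),n]$.

Let $A$ be the projection of $G$ onto $\bigoplus_i\mathcal H_{\{i\}}$. By (7) and Lemma A.2, $\|G-A\|^2\le CE$.

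Write $A=Z\phi$ and $G^*=Z_*\phi$. Set $\Gamma=Z^\top Z$, $\Gamma_*=Z_*^\top Z_*$ and $\Xi=\Gamma-\Gamma_*$. For any $Q'\in\Pi$, identity (3) gives

$$
\begin{aligned}
E\ge D_{KL}(Q^*\|Q_K)&=S(K)-S(K^*)-\mathbb E_{Q^*}(K-K^*)\\
&\ge(\mathbb E_{Q'}-\mathbb E_{Q^*})(K-K^*)-D_{KL}(Q'\|Q^*).
\end{aligned}
$$

We also have

$$
K-K^*=\phi(x)^\top\Xi\,\phi(y)+(G-A)(x)\cdot G(y)+A(x)\cdot(G-A)(y).
$$

Apply Lemma A.3 with $B=s\operatorname{sign}(\Xi)$, using the matrix sign and $s=\frac14\sqrt{E/n}$. With $\|\cdot\|_1$ the trace norm, we obtain

$$
\kappa s\|\Xi\|_1\le E+s^2D+6s\|G\|\|G-A\|\le CE.
$$

Thus $\|\Xi\|_1\le C\sqrt{nE}$.

The Powers–Størmer inequality [24] states that $\|\Gamma^{1/2}-\Gamma_*^{1/2}\|_F^2\le\|\Gamma-\Gamma_*\|_1$ for positive semidefinite matrices. Hence

$$
\operatorname{dist}(A,G^*)^2=\operatorname{tr}\Gamma+\operatorname{tr}\Gamma_*-2\|\Gamma^{1/2}\Gamma_*^{1/2}\|_1\le\|\Gamma^{1/2}-\Gamma_*^{1/2}\|_F^2\le C\sqrt{nE}.
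$$

Combine this with the bound on $\|G-A\|$ and let $E\downarrow\mathcal E(G)$. ∎

### A.5 Proof of Theorem 3.5

Since $\mathbb EG^*=0$, additivity gives $F(G^*)=F_1(G^*)+nv$. For a minimizer $g$, Lemma 3.2 yields

$$
F_1(G)\le\mathcal L(g)+\log2\le F_1(G^*)+nv+Cn\varepsilon.
$$

Therefore $\mathcal E(G)\le n(v+C\varepsilon)$. Lemma A.4 gives the upper bound.

The lower bound is trivial if $v=0$. Otherwise apply Lemma A.1 to $G^*$, noting that $\Lambda(G^*)=n\Lambda(G_1)<0$. The resulting map $G_s^*$ satisfies the hypothesis of Lemma 3.2(ii) uniformly in $s$. By (4),

$$
F(G^*)-4\beta\operatorname{dist}(g,g^*)\le F(G)\le\mathcal L(g)+\log2\le F(G^*)-cn\min\{v,1\}+Cn\varepsilon.
$$

This is the lower bound.

Finally, $\mathcal E\ge0$ for every number of factors, so $V_0=\Lambda(G_1)$. By the two bounds and Lemma A.4, samplers with exponents $(r,z)$ give $\mathcal E(G)=o(n)$ exactly when $v\to0$. This identifies $\mathcal T_b$. ∎

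### A.6 Proof of Proposition 3.6

Choose a unit function $h$ in the span of the coordinates of $G_1$. Then $P_1h=\rho h$, and (6) gives $Q_1h=(\rho-\lambda)h$. On two factors, $\psi=h\otimes h$ satisfies

$$
\langle\psi,M\psi\rangle=\lambda-\rho^2+(\rho-\lambda)^2=\lambda(1+\lambda-2\rho)<0.
$$

The derivative of $\Lambda$ at $K^*$ toward $2b\,\psi(x)\psi(y)$ is $2b\langle\psi,M\psi\rangle$. Hence $V_0<\Lambda(G_1)$.

Identity (7) does not use the margin condition. The operator $M$ is positive semidefinite on $\mathcal H_J$ for $|J|\le1$, and is at least $-I$ elsewhere. Let $G_n^{\ge2}$ be the component of $G_n$ with $|J|\ge2$. Then

$$
-\|G_n^{\ge2}\|^2\le\Lambda(G_n)-n\Lambda(G_1)=n(V_0-\Lambda(G_1))+o(n).
$$

Dividing by $\beta$ proves the claim. ∎

### A.7 Proof of Theorem 4.1

Here $F$ is defined with $\tilde\beta=\tilde bn$, and constants may depend on $\tilde b$.

(i) Let $G^\sharp=(G^*,a\tilde\beta^{1/2})$, so that $\|G^\sharp\|^2=\tilde\beta$. At $G^\sharp$,

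$$
F_1-F_2=\zeta-\eta-nz_c,\qquad F_1-F_3=nr_c-\eta+\frac{a}{1-a}\,bn.
$$

Thus $F_1(G^\sharp)=F(G^\sharp)+o(n)$. If $a>0$, the same holds for $F_3$. By Lemma 3.2, near-minimizers satisfy $F(G_n)\le F(G^\sharp)+o(n)$.

Let $\alpha=|\mathbb Eg_n|$. The definition of $\mathcal E$ gives

$$
F_1(G_n)-F_1(G^\sharp)=\mathcal E(G_n^\circ)+\lambda\tilde\beta(\alpha^2-a^2).
$$

We have $P\preceq\rho I$ on mean-zero functions, and $PG^*=\rho G^*$ for a resampling factor. Hence

$$
F_3(G_n)-F_3(G^\sharp)\ge-\tilde\beta\big[(\alpha-a)+(1-\rho)(\alpha^2-a^2)\big].
$$

Put $\gamma=\lambda/(1+2a(1-\rho))$. Add $2a\gamma$ times the second relation to the first. The left side is at most $o(n)$, so

$$
\mathcal E(G_n^\circ)+\gamma\tilde\beta(\alpha-a)^2\le o(n).
$$

Both terms are nonnegative. Therefore $\alpha\to a$, and Lemma A.4 gives the distance bound.

(ii) Suppose $\operatorname{dist}(G_n^\circ,G^*)=o(\sqrt n)$ along a subsequence. Then $\tilde b\ge b$ and $|\mathbb EG_n|^2/n\to\tilde b-b$.

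Let $G^\sharp=(G^*,(\tilde\beta-\beta)^{1/2})$. By (c) and (4), $F(G_n)=F(G^\sharp)+o(n)$. However,

$$
(F_2-F_1)(G^\sharp)/n\to r+z_c-z>0.
$$

Lemma A.1 and Lemma 3.2(ii) then give an encoder with loss at most $F(G^\sharp)-c'n$, for some $c'>0$ and all large $n$. Since $\mathcal L(g_n)\ge F(G_n)-\log2$, this contradicts near-minimality. ∎
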